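# A Quantum Dvoretzky–Kiefer–Wolfowitz Inequality and Quantum Bandits with Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies estimation and multi-armed bandits with a quantum reward oracle under arbitrary tail conditions. Earlier quantum speedups treat one statistic under one tail assumption at a time. We instead estimate the whole reward distribution.

We first show that learning a distribution function to uniform error $\epsilon$, with failure probability $\delta$, takes
$$\Theta\big((\log^{3/2}(1/\epsilon)+\log(1/\delta))/\epsilon\big)$$
queries. A tail-sensitive version of the estimator then gives a general quadratic speedup. For every class of rewards defined by tail bounds, and every criterion that prefers larger rewards, the quantum minimax regret per round at horizon $Km$ equals the classical one at horizon $Km^2$, up to powers of $\log m$. Here $K$ is the number of arms.

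For rewards with a bounded $(1+v)$-th moment, $0<v<1$, we obtain the optimal regret $\Theta(K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$ at horizon $T$, with no logarithmic factor. The upper bound holds for every Wasserstein-Lipschitz criterion.

## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ unknown reward distributions and tries to spend most of its $T$ rounds on the best one. Two modelling choices determine how hard this is. One is the condition on the tails of the rewards. The other is the criterion that ranks the arms, which may be the mean, a quantile or a risk measure.

Quantum access to the rewards lowers the regret in several of these problems. Wan et al. [2023] obtained logarithmic regret for the mean of bounded rewards. Wu et al. [2023] assumed only a bounded $(1+v)$-th moment and reduced the classical exponent $\frac1{1+v}$ of Bubeck et al. [2013] to $\frac{1-v}{1+v}$. Wu et al. [2026] determined the minimax regret of that problem up to logarithms. Jannapureddy and Tseng [2026] treated conditional value-at-risk (CVaR).

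Each of these results uses an estimator built for one statistic, and each finds that $n$ quantum queries are worth about $n^2$ samples. Such a gain is not automatic. It fails for uniformity testing [Chakraborty et al., 2010] and for high-dimensional means [Cornelissen et al., 2022].

Classically, no case-by-case design is needed. The empirical distribution serves all criteria at once, and by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [Dvoretzky et al., 1956] the whole distribution function costs no more than one of its values. This raises the following question.

*Is the quantum improvement quadratic for every tail condition and every monotone criterion, and what does it cost to obtain it from a single estimator?*

We answer both parts. Table 1 compares the results with earlier work.

- **A sharp quantum DKW inequality (Theorem 1).** We determine the query complexity of learning a distribution function up to an absolute constant, jointly in $\epsilon$ and $\delta$. At constant confidence, the whole function costs $\Theta(\log^{3/2}(1/\epsilon))$ times as much as one value.
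- **One estimator for all tails and criteria (Theorems 2 and 3).** We build an estimate $\hat P$ of the reward law without knowing the tail condition or the criterion. For every monotone criterion, plugging in $\hat P$ matches the best classical estimator with $n^2$ samples, and no quantum estimator does better. Both statements hold up to logarithms.
- **A general regret law (Theorem 4).** One modulus of continuity $\omega$ determines both minimax regrets. They are $\tilde\Theta(T\omega(K/T))$ in the quantum setting and $\tilde\Theta(T\omega(\sqrt{K/T}))$ in the classical setting. No convexity, linearity or continuity is assumed.
- **Heavy tails without logarithms (Theorem 5).** For $0<v<1$ we close the remaining gap for the MAB problem of Wu et al. [2023].

All proofs are in the appendices.

| Problem | Reference | Setting | Bound |
|---|---|---|---|
| Distribution function | Dvoretzky et al. [1956] | Classical | $\Theta(\epsilon^{-2}\log\frac1\delta)$ |
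| | via van Apeldoorn [2021] | Quantum | $\tilde O(\epsilon^{-1})$ |
| | **Theorem 1** | Quantum | $\Theta(\epsilon^{-1}(\log^{3/2}\frac1\epsilon+\log\frac1\delta))$ |
| MAB, $(1+v)$-th moment | Wu et al. [2023] | Quantum | $O(KT^{\frac{1-v}{1+v}}\log T)$ |
| | Wu et al. [2026] | Quantum | $\tilde\Theta(K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$ |
| | **Theorem 5** ($v<1$) | Quantum | $\Theta(K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$ |
| MAB, any tail class and monotone criterion | **Theorem 4** | Classical | $\tilde\Theta(T\omega(\sqrt{K/T}))$ |
| | **Theorem 4** | Quantum | $\tilde\Theta(T\omega(K/T))$ |

*Table 1: Query complexity of distribution estimation, and regret of MAB.*

## 2 Related Work

**Quantum Estimation.** Scalar means are treated by Heinrich [2002], Montanaro [2015], Hamoudi [2021] and Kothari and O'Donnell [2023], and quantiles by Nayak and Wu [1999]. Van Apeldoorn [2021] and Cornelissen et al. [2022] estimate many expectations together with the gradient method of Jordan [2005], which we also use. Applying their estimators to dyadic intervals learns a distribution function with $\tilde O(1/\epsilon)$ queries. Li et al. [2026] give an $\tilde O(1/\epsilon)$ bound for Wasserstein distance on a bounded interval. We know of no earlier lower bound for distribution functions beyond the $\Omega(\epsilon^{-1}\log(1/\delta))$ needed for a single probability.

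**Quantum Bandits.** Besides the works above, Liu et al. [2026a] prove that the minimax regret for bounded means is $\Theta(K\log(1+T/K))$. Liu et al. [2026b] use posterior Fisher information to prove lower bounds for quantum linear bandits. Our lower bound also uses Fisher information, which we control with a band-limited prior. That device comes from quantum metrology [Górecki et al., 2020].

**Classical Estimation and Bandits.** Cassel et al. [2018] study bandits with general criteria, and Donoho and Liu [1991] relate estimation rates to Hellinger moduli. Shading an estimated distribution and then using monotonicity is an idea from auction theory [Guo et al., 2019]. Our Lemma 7(b) is a two-sided version of it.

The binary tree in Algorithm 1 is borrowed from private counting [Dwork et al., 2010]. The exponent $3/2$ also appears in the lower bound for that problem [Bairaktari et al., 2026] and in the small-ball theorem for the Brownian sheet [Talagrand, 1994]. The last step of our lower bound is an inequality of the same family, which we prove directly.

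## 3 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The constants $c$ and $C$ may change from line to line.

### 3.1 Quantum Computation

Rewards lie in a known finite grid $\mathcal X\subset\mathbb R$ that contains $0$. No constant below depends on the size or range of the grid. As in Wu et al. [2023], an oracle for a law $P$ on $\mathcal X$ is any unitary with
$$\mathcal O|0\rangle=\sum_{x\in\mathcal X}\sqrt{P(x)}\,|x\rangle|\psi_x\rangle ,$$
where the $|\psi_x\rangle$ are unit vectors.

A query applies $\mathcal O$ or $\mathcal O^\dagger$, possibly with a control. Other operations are free, and the workspace may be any separable Hilbert space. We use registers $L_2(\mathbb R)$ for convenience; finite registers approximate them arbitrarily well.

### 3.2 Bandits with Arbitrary Tails

Let $F_P(x)=P(X\le x)$. We write $P\succeq Q$ if $F_P\le F_Q$ everywhere. We call $Q$ *lighter* than $P$ if
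$$F_Q(x)\le F_P(x)\ \text{ for }x<0,\qquad 1-F_Q(x)\le 1-F_P(x)\ \text{ for }x\ge0 .$$

**Definition 1.** A *tail class* is a nonempty set $\mathcal P$ of laws on $\mathcal X$ that contains every law lighter than one of its members. A *monotone criterion* is a bounded map $\rho:\mathcal P\to\mathbb R$ with $\rho(P)\ge\rho(Q)$ whenever $P\succeq Q$.

Bounds on absolute moments, on Orlicz norms or on tail probabilities define tail classes. Arbitrary unions and intersections of tail classes are tail classes, and so is the set of all laws. Monotone criteria include the mean, quantiles, CVaR, distortion risk measures, and the expected maximum of several draws.

In each round the learner chooses an arm $i_t\in[K]$ classically and makes one query to an oracle for its law $P_{i_t}\in\mathcal P$. It may keep quantum memory between rounds. Its regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_i\rho(P_i)-\rho(P_{i_t})\Big).$$
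Let $\mathcal R^{\rm q}(K,T)$ be the minimax regret when $\mathcal P$ and $\rho$ are known. Let $\mathcal R^{\rm c}(K,T)$ be the same quantity when each pull returns one sample.

Our rates are expressed through the *angle* of a distribution function. Define
$$\theta_P(x)=\arcsin\sqrt{F_P(x)},\qquad d(P,Q)=\max_x|\theta_P(x)-\theta_Q(x)|,$$
$$\omega(\eta)=\sup\{\rho(P)-\rho(Q):P,Q\in\mathcal P,\ d(P,Q)\le\eta\}.$$

## 4 Quantum Distribution Estimator for Arbitrary Tails

We first estimate $F_P$ uniformly with Algorithm 1. Algorithm 2 then calls it as a subroutine to gain precision in the tails.

Algorithm 1 gives each dyadic range of quantiles its own register. It shifts all the registers at once, each by an amount proportional to the probability of its range. The cost of the shift depends on the momenta of the registers. Along a path of the tree these are independent and symmetric, so they add in squares.

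**Algorithm 1: Quantum Distribution Function Estimator, $\mathsf{QDFE}(\mathcal O,\epsilon,\delta)$**

1. Set $L=\lceil\log_2(1/\epsilon)\rceil$, $k=2^L$ and $D=L+\lceil\log(1/\delta)\rceil$.
2. Attach to the reward an independent uniform label in $[k]$, and order the pairs lexicographically. Draw $8kD$ samples. Cut after the order statistics of ranks $8D,16D,\dots,8(k-1)D$. This gives $k$ cells. Let $Z\in[k]$ be the cell of a fresh outcome.
3. For each dyadic interval $I\subset[k]$ of depth $\ell\in[L]$, set $a_I=\min(\ell^2,L)$ and prepare a register $L_2(\mathbb R)$.
   - If $\ell\le\ell_0:=\lceil20\log_2D\rceil$, use the Gaussian state with position variance $1/(8D)$.
   - Otherwise use the normalized bump $e^{-1/(1-z^2)}\mathbb 1_{|z|<1}$.
4. Let $\xi=(\xi_I)$ be the momenta, and put $y_\xi(z)=\epsilon^{-1}\sum_{I\ni z}a_I\xi_I$. Apply the phase $\exp(-i\,\mathbb E\,y_\xi(Z))$, implemented as in Appendix B.
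5. Measure the positions $z_I$ and set $\hat p_I=\epsilon z_I/a_I$.
6. For each $x$, take the longest prefix of cells contained in $\{X\le x\}$. Let $\hat F(x)$ be the sum of the $\hat p_I$ over its dyadic decomposition, or $1$ for the full prefix. Take a running maximum and clip to $[0,1]$.

**Theorem 1 (Quantum DKW inequality).** There is an absolute constant $\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$ and $\delta\le1/3$, the number of queries necessary and sufficient to output $\hat F$ with $\Pr(\|\hat F-F_P\|_\infty>\epsilon)\le\delta$ for every $P$ is
$$\Theta\left(\frac{\log^{3/2}(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$
The upper bound is attained on every grid by $\mathsf{QDFE}(\mathcal O,c\epsilon,c\delta)$. The lower bound holds on every grid with at least $\epsilon^{-1/4}$ points.

**Remark 1.** The square root of the classical complexity is $1/\epsilon$ at constant confidence, and Theorem 1 shows that it cannot be attained. The $\log(1/\epsilon)$ scales of a distribution function share one budget of Fisher information, and their errors add in the uniform norm.

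Uniform accuracy is not enough for heavy tails, where events of probability about $1/n^2$ still matter. Algorithm 2 magnifies successive tails by amplitude amplification [Brassard et al., 2002]. It gives the largest shares of its budget to the rarest events.

**Algorithm 2: Quantum Tail-sensitive Estimator, $\mathsf{QTSE}(\mathcal O,\eta,\delta)$**

1. Set $J=\lceil\log_2(1/\eta)\rceil$ and $A_0=\mathcal X$.
2. For $j=0,\dots,J$, put $i=J-j+1$ and $\epsilon_j=i^32^{-i}/16$.
   - Amplify the event $A_j$. Use $\mathsf{QDFE}$ to obtain a nondecreasing $\hat F_j$ within $4^{-j}\epsilon_j$ of $F_P$ on $A_j$, with failure probability $\delta2^{-i-1}$.
   - Set $A_{j+1}=\{x\in A_j:\hat F_j(x)\le2\cdot4^{-j-1}\}$.
3. Bound $F_P$ by $\hat F_j\pm4^{-j}\epsilon_j$ on $A_j\setminus A_{j+1}$, and by $[0,\eta^2]$ on $A_{J+1}$.
4. Repeat lines 1–3 with the order reversed, to bound $1-F_P$. Intersect the two bands and tighten them to nondecreasing bounds $0\le F^-\le F^+\le1$.
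5. Output the law $\hat P$ whose distribution function is $F^-$ on $x<0$ and $F^+$ on $x\ge0$. If this is not a distribution function, output the point mass at $0$.

**Theorem 2 (Distribution estimation).** Let $\eta\in(0,1]$ and $\delta\le1/3$. Algorithm 2 makes $O(\eta^{-1}\log(1/\delta))$ queries. With probability at least $1-\delta$, its output $\hat P$ is lighter than $P$, and for all $x$,
$$|\theta_{\hat P}(x)-\theta_P(x)|\lesssim\eta\log^3\Big(e+\frac{\min\{\theta_P(x),\,\pi/2-\theta_P(x)\}}{\eta}\Big).$$

Since $\hat P$ is lighter than $P$, it belongs to every tail class that contains $P$. This is why one output serves all of them.

**Corollary 1.** On the same event, for all $v\in(0,1)$ and $u$ with $\mathbb E_P|X|^{1+v}\le u$,
$$W_1(\hat P,P):=\int|F_{\hat P}-F_P|\,dx\le C_v\,u^{\frac1{1+v}}\eta^{\frac{2v}{1+v}} .$$

**Remark 2.** With $n$ queries one can take $\eta\asymp\log(1/\delta)/n$. This is the error that Wu et al. [2023] obtain for the mean alone, using $\tilde O(n)$ queries and known $(u,v)$.

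Let $e^{\rm q}(n)$ be the smallest error to which $\rho(P)$ can be estimated with probability $2/3$, uniformly over $\mathcal P$, using $n$ queries. Define $e^{\rm c}(N)$ in the same way for $N$ samples.

**Theorem 3 (Quadratic speedup).** For every tail class, every monotone criterion and every $n\ge1$, with $\Lambda=\log(en)$,
$$\Lambda^{-1/2}\omega(1/n)\lesssim e^{\rm q}(n)\lesssim\Lambda^{3}\omega(1/n),$$
$$\Lambda^{-1/2}\omega(1/n)\lesssim e^{\rm c}(n^2)\lesssim\Lambda^{1/2}\omega(1/n).$$
The quantum upper bound is attained by $\rho(\hat P)$, where $\hat P$ depends on neither $\mathcal P$ nor $\rho$.

**Corollary 2 (Synthetic samples).** Let $N\ge1$ and $\gamma\in(0,1)$. For any law $P$, $\tilde O(\sqrt N/\gamma)$ queries give a law $\hat P$ such that, with probability $0.99$,
$$|\mathbb E_{\hat P^{\otimes N}}f-\mathbb E_{P^{\otimes N}}f|\le\gamma$$
simultaneously for all coordinatewise nondecreasing $f:\mathbb R^N\to[0,1]$.

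## 5 Quantum Multi-armed Bandits with Arbitrary Tails

Algorithm 3 is an upper confidence bound (UCB) policy with doubling stages, like those of Wan et al. [2023] and Wu et al. [2023]. Two changes remove their logarithmic overhead. First, the confidence levels depend on $T/K$, as in MOSS [Audibert and Bubeck, 2009]. Second, each fine estimate is checked against cheaper coarse ones, so a failed estimate is usually still close to the truth.

The input is an estimator $\mathsf{Est}(\eta,\delta)$ of $\rho$ that makes $O(\eta^{-1}\log(1/\delta))$ queries and has error at most $w(\eta)$ with probability $1-\delta$. In the quantum setting we evaluate $\rho$ at the output of $\mathsf{QTSE}$, returning any value if that output is outside $\mathcal P$.

**Algorithm 3: Tail-QUCB**

1. Set $S=\lfloor\log_2(T/K)\rfloor$. Put every arm in stage $0$, with index $U_i=\sup_{\mathcal P}\rho$.
2. Until $T$ queries have been made, choose an arm $i$ of largest index and move it to its next stage $s$:
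   - For $t=1,\dots,s$, run $\mathsf{Est}(2^{-t},\,8^{-|S-s|-(s-t)-1})$ on arm $i$. Let $B_t$ be the closed interval of radius $w(2^{-t})$ around the result.
   - Starting from $[\inf_{\mathcal P}\rho,\sup_{\mathcal P}\rho]$, intersect with $B_1,B_2,\dots,B_s$ in order. Stop early if the next intersection would be empty.
   - Set $U_i$ to the right endpoint.

**Theorem 4 (Regret bound).** Let $2\le K\le T$ and $\Lambda=\log(eT/K)$. For every tail class and every monotone criterion,
$$\Lambda^{-1/2}\,T\,\omega(K/T)\lesssim\mathcal R^{\rm q}(K,T)\lesssim\Lambda^{5}\,T\,\omega(K/T),$$
$$\Lambda^{-1/2}\,T\,\omega(\sqrt{K/T})\lesssim\mathcal R^{\rm c}(K,T)\lesssim\Lambda^{1/2}\,T\,\omega(\sqrt{K/T}).$$
In particular, for every integer $m\ge1$, the regrets per round
$$\frac{\mathcal R^{\rm q}(K,Km)}{Km}\qquad\text{and}\qquad\frac{\mathcal R^{\rm c}(K,Km^2)}{Km^2}$$
agree up to absolute constants and powers of $\log(em)$.

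**Remark 3.** Every classical minimax rate in this setting therefore yields the quantum rate, including the lower bound.

As a nonlinear example, take nonnegative rewards with $P(X>x)\le x^{-a}$ and the distorted mean $\rho(P)=\int_0^\infty P(X>x)^\gamma dx$. Suppose that $\beta=\gamma-1/a\in(0,1/2)$. Splitting the integral at $\eta^{-2/a}$ gives $\omega(\eta)=O(\eta^{2\beta})$, and a single atom at that point shows that this is tight. Over the worst grid, the regret falls from $\tilde\Theta(K^\beta T^{1-\beta})$ to $\tilde\Theta(K^{2\beta}T^{1-2\beta})$.

**Theorem 5 (Heavy-tailed rewards).** Let $0<v<1$, $2\le K\le T$ and $\mathcal P=\{P:\mathbb E_P|X|^{1+v}\le u\}$. For every criterion that is $1$-Lipschitz in $W_1$, monotone or not, Algorithm 3 has regret at most
$$C_v\,u^{\frac1{1+v}}K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}}.$$
For the mean and a suitable grid, this is optimal up to the constant.

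**Remark 4.** The lower bound for the mean is due to Wu et al. [2026]. The new part is the upper bound, which has no logarithmic factor. After rescaling, it also covers CVaR and all spectral risk measures with bounded spectrum.

## 6 Conclusions

We determined the quantum query complexity of learning a distribution function. We then used the estimator to show that the quantum improvement in estimation and in MAB is quadratic for every tail class and every monotone criterion.

Theorems 1 and 5 are tight up to constants. The powers of the logarithm in Theorems 2–4 are not optimized. In particular, we do not know whether a single criterion can force the full factor $\log^{3/2}$ of Theorem 1. All bounds count queries, and we have not optimized gate counts.

## A Useful Lemmas

**Lemma 1 (Low-energy simulation [Zlokapa and Somma, 2024]).** Let $\mathsf H$ be Hermitian with spectrum in $[0,\lambda]$, and suppose that $\mathsf H/\lambda-I$ is block-encoded. For $0<\Gamma\le\lambda$, the operators $e^{\pm i\mathsf H}$ can be implemented to error $\gamma$ on the spectral subspace $\{\mathsf H\le\Gamma\}$ with
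$$O\big(\sqrt{\lambda\Gamma}+\sqrt{\lambda/\Gamma}\,\log(1/\gamma)\big)$$
uses of the block-encoding and its inverse.

**Lemma 2 (Concentration [Boucheron et al., 2013, Theorems 5.6 and 6.10]).** Let $f$ be convex and $\kappa$-Lipschitz in the Euclidean norm. Let the coordinates of $\xi$ be independent, and either all $N(0,b^2)$ or all in $[-b,b]$. Then $\Pr(f(\xi)>\mathbb Ef(\xi)+C\kappa b\sqrt t)\le e^{-t}$ for $t>0$.

**Lemma 3 (Paley–Wiener).** Let $\Psi$ be an entire function on $\mathbb C^m$ with values in a Hilbert space. Suppose that it is square-integrable on $\mathbb R^m$ and that $\|\Psi(x+iy)\|=O(e^{\sigma|y|})$. Then its Fourier transform is supported in the ball of radius $\sigma$. Hence $\|\nabla\Psi\|_2\le\sigma\|\Psi\|_2$.

**Lemma 4 (Remez inequality [Borwein and Erdélyi, 1995, Theorem 5.1.2]).** Let $q$ be a real trigonometric polynomial of degree at most $m$. If $|q|\le\delta$ outside a subset of $[0,2\pi)$ of measure $s\le\pi/2$, then $\|q\|_\infty\le\delta e^{4ms}$.

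**Lemma 5 (Relative deviations [Boucheron et al., 2005, Theorem 5.1]).** Let $P_N$ be the empirical law of $N$ samples. With probability $1-\delta$, every half-line $A$ satisfies
$$|\sqrt{P_N(A)}-\sqrt{P(A)}|\lesssim\sqrt{\log(2N/\delta)/N}.$$
Consequently $d(P_N,P)$ obeys the same bound.

**Lemma 6 (Two-point bound).** Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. There are oracles for $P$ and $Q$ under which the outputs of any $n$-query algorithm differ by at most $nH(P,Q)$ in total variation. For $n$ classical samples, the bound is $\sqrt n\,H(P,Q)$.

*Proof.* Let $\mathcal O_Q$ prepare $\sqrt Q$, and let $\mathcal O_P=R\,\mathcal O_Q$, where $R$ is the planar rotation taking $\sqrt Q$ to $\sqrt P$. Then $\|\mathcal O_P-\mathcal O_Q\|=H(P,Q)$. Replace the queries one at a time. For samples, use $H(P^{\otimes n},Q^{\otimes n})^2\le nH(P,Q)^2$. ∎

## B Omitted Proofs of Section 4

### Proof of Theorem 1: upper bound

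We show that $\mathsf{QDFE}(\mathcal O,\epsilon,\delta)$ has error $O(\epsilon)$ with probability $1-O(e^{-D})$ and makes $O((L^{3/2}+D)/\epsilon)$ queries.

**Step 1: the cells are light.** Every labelled outcome has mass at most $1/k$. So the ordered outcomes can be split into consecutive blocks with masses in $[2/k,5/k]$.

By the Chernoff bound, with probability at least $1-ke^{-2D}\ge1-e^{-D}$, every block receives more than $8D$ samples and therefore contains a cut point. Each cell then meets at most two blocks. We condition on the samples and assume from now on that
$$\Pr(Z=z)\le10/k\qquad\text{for all }z\in[k]. \tag{1}$$

**Step 2: the exact phase gives error $O(\epsilon)$.** Let $p_I=\Pr(Z\in I)$. Then $\mathbb Ey_\xi(Z)=\sum_I\xi_Ia_Ip_I/\epsilon$, so the exact phase translates register $I$ by $a_Ip_I/\epsilon$. Hence
$$\hat p_I=p_I+\epsilon\zeta_I/a_I,$$
where $\zeta_I$ has the initial position distribution of that register.

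There are fewer than $2k$ registers, so all $|\zeta_I|\le1$ with probability $1-O(e^{-D})$. A prefix uses at most one interval of each depth. Its error is therefore at most $\epsilon\sum_{\ell\le L}1/\min(\ell^2,L)\le3\epsilon$. With (1), this gives $\|\hat F-F_P\|_\infty\le13\epsilon$.

**Step 3: the momentum is small.** Put $\|y\|_4=(k^{-1}\sum_zy(z)^4)^{1/4}$. We claim that, under the momentum distribution of the prepared state, with probability $1-O(e^{-D})$,
$$\|y_\xi\|_4\le M:=C(L^{3/2}+D)/\epsilon. \tag{2}$$

Let $\xi^{(\ell)}$ be the vector of momenta at depth $\ell$. Its contribution to $y_\xi$ has norm at most
$$\epsilon^{-1}\ell^2\,2^{-\ell/4}\,|\xi^{(\ell)}|, \tag{3}$$
where $|\cdot|$ is the Euclidean norm. Write $y_\xi=y^{\rm top}+y^{\rm deep}$, splitting the depths at $\ell_0$.

The top momenta are independent $N(0,2D)$ variables. So $\mathbb E\|y^{\rm top}\|_4\lesssim\ell_0^3\sqrt D/\epsilon\lesssim D/\epsilon$. By (3), $\|y^{\rm top}\|_4$ is a convex $O(1/\epsilon)$-Lipschitz function of them. Lemma 2 gives $\|y^{\rm top}\|_4\lesssim D/\epsilon$ with probability $1-e^{-D}$.

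The Fourier transform of the bump is $O(e^{-c\sqrt{|\xi|}})$. So with probability $1-e^{-D}$, all deep momenta are at most $CD^2$ in absolute value. Conditioned on this event, they are still independent and symmetric, with bounded fourth moments.

Each $y^{\rm deep}(z)$ is a sum of at most $L$ of these momenta, with coefficients at most $L/\epsilon$. Hence $\mathbb E\|y^{\rm deep}\|_4\lesssim L^{3/2}/\epsilon$. By (3), the Lipschitz constant of $\|y^{\rm deep}\|_4$ is at most
$$\epsilon^{-1}\sum_{\ell>\ell_0}\ell^22^{-\ell/4}\lesssim\epsilon^{-1}D^{-3}.$$
Lemma 2 bounds the excess over the mean by $O(1/\epsilon)$ with probability $1-e^{-D}$. This proves (2).

**Step 4: implementing the phase.** Call $\xi$ *good* if it satisfies (2). For good $\xi$ we have $|y_\xi|\le Mk^{1/4}$, and (1) gives $\mathbb E\,y_\xi(Z)^4\le10M^4$.

Split the positive and negative parts of $y_\xi$ into pieces $y^\pm_{\xi,j}$, for $0\le j\le\lceil L/4\rceil$. Piece $0$ keeps the values of size at most $M$. Piece $j\ge1$ keeps those of size in $(2^{j-1}M,2^jM]$. Then $0\le y_{\xi,j}^\pm\le\lambda_j:=2^jM$, and for good $\xi$,
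$$y_\xi=\sum_j(y^+_{\xi,j}-y^-_{\xi,j}),\qquad \mathbb E\,y^\pm_{\xi,j}(Z)\le80M8^{-j}.$$

Let $\mathsf H_j^\pm$ multiply the momentum wave function by $\mathbb E\,y_{\xi,j}^\pm(Z)$. Two queries block-encode $\mathsf H_j^\pm/\lambda_j-I$. To do so, prepare the labelled outcome, rotate a qubit so that its amplitude on $|0\rangle$ is $y^\pm_{\xi,j}(Z)/\lambda_j-1$, and undo the preparation.

Apply Lemma 1 with $\gamma=e^{-2D}$ and $\Gamma_j=\min\{\lambda_j,\,80M8^{-j}+D\}$, noting that $\Gamma_j\ge D$. On the subspace of good momenta, the product of the operators $e^{\mp i\mathsf H_j^\pm}$ is the required phase, and each factor preserves that subspace. The total cost is
$$O\Big(\sum_j\big(M2^{-j}+\sqrt{2^jMD}\big)\Big)=O\big(M+k^{1/8}\sqrt{MD}\big)=O(M),$$
because $kD\lesssim M$. The same inequality covers the samples of Step 1.

By Step 3, the part of the state outside the good subspace has norm $O(e^{-D/2})$. So the final state is within $O(e^{-D/2})$ of the ideal one. By Step 2, its projection onto the failing outcomes has norm $O(e^{-D/2})$. The failure probability is therefore $O(e^{-D})$. ∎

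### Proof of Theorem 1: lower bound

**The confidence term.** This argument follows Mande and de Wolf [2023]. Let the oracle rotate two basis states by an angle $t$, so that one reward has probability $\sin^2t$. Let $q(t)$ be the probability that the estimate of this number lies within $\epsilon$ of $1/2$.

For an $n$-query algorithm, $q$ is a trigonometric polynomial of degree at most $2n$. Correctness gives $q(\pi/4)\ge2/3$, and $q\le\delta$ outside a set of measure $O(\epsilon)$. Lemma 4 gives $n\gtrsim\log(1/\delta)/\epsilon$.

It remains to prove that $n\gtrsim\log^{3/2}(1/\epsilon)/\epsilon$ when the success probability is $2/3$. We may pad $n$ up to $\lceil1/\epsilon\rceil$, since the claimed bound exceeds this number for small $\epsilon$.

**Step 1: a band-limited family.** Let $k=4^L$ be the largest power of four that is at most $\epsilon^{-1/4}$. Identify $k$ grid points with $[k]$, in order. Let $\psi_0=k^{-1/2}(1,\dots,1)$ and $V=\psi_0^\perp\subset\mathbb R^k$. Fix a unitary $\mathcal O_0$ that prepares $\psi_0$. For $b\in V$, define
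$$\mathcal O_b=\exp(b\psi_0^\top-\psi_0b^\top)\,\mathcal O_0 .$$
It prepares a state $\psi_b$ with $|\psi_b-\psi_0|\le|b|$ and $|\psi_b-\psi_0-b|\le|b|^2/2$.

For $z\in V$, let $f_z$ be the piecewise linear function on $[0,1]$ with $f_z(t/k)=k^{-1/2}\sum_{i\le t}z_i$. Note that $\|f_z\|_\infty\le|z|$. Expanding the squared amplitudes shows that the distribution function $F_b$ of $\psi_b$ satisfies
$$|F_b(t)-t/k-2f_b(t/k)|\le2|b|^2 . \tag{4}$$

Defer all measurements, and let $\Phi(b)$ be the final state of the algorithm. Both $\mathcal O_b$ and $\mathcal O_b^{-1}$ are entire in $b$. At a complex point $b+ib'$, the Hermitian part of the exponent has norm $|b'|$, so both operators have norm at most $e^{|b'|}$. Hence $\Phi$ is entire and $\|\Phi(b+ib')\|\le e^{n|b'|}$.

Choose orthonormal coordinates on $V$ and put $r=n/\sqrt k$. Let $\chi\in L_2(V)$ have unit norm and Fourier transform proportional to $\prod_i\cos(\pi\xi_i/2r)\mathbb 1_{|\xi_i|\le r}$. This transform is supported in the ball of radius $n$. By Lemma 3, the function $\Psi=\chi\Phi$ satisfies
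$$\|\Psi\|_2=1,\qquad\|\nabla\Psi\|_2\le2n .$$

Draw $b$ from the density $|\chi|^2$. Then $\mathbb E|b|^2=(k-1)\pi^2/(4r^2)\le3\epsilon^{3/2}$. So $|b|^2\le\epsilon/4$ with probability at least $1-12\sqrt\epsilon$.

Given the output $\hat F$, solve $2f_{\hat b}(t/k)=\hat F(t)-t/k$ for $1\le t<k$. Round the solution $\hat b\in V$ to a fine countable net. By (4),
$$\Pr(\|f_{b-\hat b}\|_\infty\le\epsilon)\ge1/2 . \tag{5}$$

**Step 2: the error has small Fisher information.** Let $\Pi_{\hat b}$ be the projector onto the output $\hat b$. The error $z=b-\hat b$ has density $g^2$, where
$$g(z)=\Big\|\sum_{\hat b}\Pi_{\hat b}\Psi(\hat b+z)\Big\| .$$
The projectors are mutually orthogonal, translations preserve integrals, and taking a norm does not increase the size of a gradient. Hence $\|\nabla g\|_2\le\|\nabla\Psi\|_2\le2n$.

Multiply $g$ by the cutoff $\min\{1,(2-\|f_z\|_\infty/\epsilon)_+\}$, which is $(1/\epsilon)$-Lipschitz. By (5), the product has squared norm at least $1/2$. Its gradient has norm at most $2n+1/\epsilon\le3n$. Normalizing gives a function $h\in H^1(V)$ with
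$$\|h\|_2=1,\qquad\|\nabla h\|_2\le5n,\qquad h(z)=0\ \text{ if }\|f_z\|_\infty>2\epsilon . \tag{6}$$

**Step 3: every scale adds to the oscillation.** For an interval $I$, let $\operatorname{osc}_I=\max_If_z-\min_If_z$ and $\operatorname{mid}_I=(\max_If_z+\min_If_z)/2$.

Let $I$ range over the $4$-adic subintervals of $[0,1]$ of lengths $1,4^{-1},\dots,4^{-(L-1)}$. Call the quarters of such an interval $I_1,\dots,I_4$, and set
$$\Delta_{I,1}=\operatorname{mid}_{I_3}-\operatorname{mid}_{I_1},\qquad\Delta_{I,2}=\operatorname{mid}_{I_2}-\operatorname{mid}_{I_4}.$$

Comparing the maximum on one of $I_1,I_3$ with the minimum on the other gives
$$\operatorname{osc}_I\ge\tfrac12(\operatorname{osc}_{I_1}+\operatorname{osc}_{I_3})+|\Delta_{I,1}|.$$
The same holds for $I_2,I_4$ with $\Delta_{I,2}$. Average the two inequalities and iterate down the tree. This yields
$$\operatorname{osc}_{[0,1]}\ge\frac12\sum_I\sum_{s=1,2}|I|\,|\Delta_{I,s}| . \tag{7}$$

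Identify coordinate $i$ with the interval $[(i-1)/k,i/k]$. Let $e_{I,1}$ and $e_{I,2}$ be the unit vectors proportional to $\mathbb 1_{I_2}-\mathbb 1_{I_4}$ and $\mathbb 1_{I_1}-\mathbb 1_{I_3}$. Each sums to zero and is constant on the quarters of $I$. So all these vectors together form an orthonormal system in $V$.

Adding $te_{I,1}$ to $z$ leaves $f_z$ unchanged on $I_1$ and raises it by the constant $t\sqrt{|I|/8}$ on $I_3$. Adding $te_{I,2}$ does the same on $I_4$ and $I_2$, respectively. Thus
$$\Delta_{I,s}(z+te_{I,s})=\Delta_{I,s}(z)+t\sqrt{|I|/8}. \tag{8}$$

Let $z$ have density $h^2$, and put $\sigma_{I,s}=\|\partial_{e_{I,s}}h\|_2$. On almost every line parallel to $e_{I,s}$, we have $\sup h^2\le\int|h|\,|\partial_{e_{I,s}}h|$. Integrate over these lines, and use (8) and Cauchy–Schwarz. This shows that $\Delta_{I,s}(z)$ has a density bounded by $\sigma_{I,s}\sqrt{8/|I|}$.

A real variable with density at most $B$ has mean absolute value at least $1/(4B)$. Hence $\mathbb E|\Delta_{I,s}|\gtrsim\sqrt{|I|}/\sigma_{I,s}$.

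By orthonormality and (6), $\sum\sigma_{I,s}^2\le25n^2$. Also $\sum_{I,s}|I|=2L$. Take expectations in (7) and apply Hölder's inequality:
$$4\epsilon\ge\mathbb E\operatorname{osc}_{[0,1]}\gtrsim\sum_{I,s}\frac{|I|^{3/2}}{\sigma_{I,s}}\ge\frac{\big(\sum_{I,s}|I|\big)^{3/2}}{\big(\sum_{I,s}\sigma_{I,s}^2\big)^{1/2}}\ge\frac{(2L)^{3/2}}{5n}.$$
Since $L\asymp\log(1/\epsilon)$, the lower bound follows. ∎

### Proof of Theorem 2

Write $F=F_P$, and note that $\epsilon_j\le1/4$. Each $A_j$ is an initial segment of the grid. As long as the estimates in line 2 are correct, their errors are at most $4^{-j-1}$. By induction,
$$P(A_j)\le3\cdot4^{-j},\qquad F>4^{-j-1}\ \text{ on }A_j\setminus A_{j+1}. \tag{9}$$

**Implementing line 2.** For $j\le2$, apply Theorem 1 directly. For $j\ge3$, let $m$ be the largest odd integer that is at most $2^{j-2}$. Write $P(A_j)=\sin^2\vartheta$. By (9), $m\vartheta\le\pi/4$.

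Amplitude amplification with $m$ queries is an oracle for a law $\tilde P$ whose masses on $A_j$ are those of $P$ multiplied by $\sin^2(m\vartheta)/\sin^2\vartheta$. In particular $\tilde P(A_j)\le1/2$. On $A_j$ we have
$$F=m^{-2}\,\kappa\big(\tilde P(A_j)\big)\,F_{\tilde P},\qquad \kappa(z)=\frac{m^2\sin^2(m^{-1}\arcsin\sqrt z)}{z}.$$

The function $\kappa$ is analytic on the disc $|z|\le3/4$ and bounded there uniformly in $m$. It is therefore uniformly Lipschitz on $[0,1/2]$. Estimate $F_{\tilde P}$ to within $c\epsilon_j$, and clip the resulting estimate of $\tilde P(A_j)$ to $[0,1/2]$. The formula then gives $F$ on $A_j$ to within $4^{-j}\epsilon_j$.

By Theorem 1, the total cost is
$$O\Big(\sum_{j=0}^J\frac{2^j}{\epsilon_j}\big(i^{3/2}+\log(1/\delta)\big)\Big)=O\Big(2^J\sum_{i\ge1}\frac{i^{3/2}+\log(1/\delta)}{i^3}\Big)=O\Big(\frac{\log(1/\delta)}\eta\Big).$$
The failure probabilities over both passes sum to at most $\delta$.

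**Width of the band.** Let $x\in A_j\setminus A_{j+1}$. By (9), every $F'\in[0,1]$ in the interval of line 3 satisfies
$$|\sqrt{F'}-\sqrt{F(x)}|\lesssim2^{-j}\epsilon_j\lesssim\eta\,i^3\lesssim\eta\log^3\big(e+\sqrt{F(x)}/\eta\big).$$
On $A_{J+1}$, the interval $[0,\eta^2]$ contains $F(x)$ by (9), and the left side is at most $\eta$.

If $\theta\le\pi/4$ and $\theta'\in[0,\pi/2]$, then $|\theta'-\theta|\lesssim|\sin\theta'-\sin\theta|$. This gives the claimed width wherever $\theta_P(x)\le\pi/4$. The reversed pass gives it elsewhere. Finally, $F^-\le F\le F^+$, so line 5 defines a law lighter than $P$. ∎

### Proof of Corollary 1

Let $p=1+v$ and $x_0=(u/\eta^2)^{1/p}$. Let $s(x)$ be $F_P(x)$ for $x<0$ and $1-F_P(x)$ for $x\ge0$. Markov's inequality gives $s(x)\le\eta^2(x_0/|x|)^p$. Since $\hat P$ is lighter than $P$, Theorem 2 gives
$$|F_{\hat P}-F_P|\le\min\{s,\ C\eta\sqrt s\log^3(e+\sqrt s/\eta)\}.$$
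The right side increases with $s$. Substituting $|x|=x_0t$,
$$W_1(\hat P,P)\lesssim\eta^2x_0\Big(\int_0^1t^{-p/2}\log^3(e+t^{-p/2})\,dt+\int_1^\infty t^{-p}\,dt\Big).$$
Both integrals converge because $1<p<2$, and $\eta^2x_0=u^{1/p}\eta^{2v/p}$. ∎

### Proofs of Theorem 3 and Corollary 2

Two laws at a small distance $d$ can have disjoint supports and so be easy to distinguish. Part (b) of the next lemma replaces them by two laws that are hard to distinguish, without leaving the class or reducing the gap in $\rho$.

**Lemma 7.** Let $\mathcal P$ be a tail class.

(a) For $\lambda\ge1$, $\omega(\lambda\eta)\le4\lambda\,\omega(\eta)$.

(b) If $P,Q\in\mathcal P$ and $d(P,Q)\le\eta\le1/2$, there are $P',Q'\in\mathcal P$ with
$$P'\succeq P,\qquad Q\succeq Q',\qquad H(P',Q')\lesssim\eta\sqrt{\log(1/\eta)}.$$

*Proof.* (a) Let $d(P,Q)\le\lambda\eta$. Define a law $R$ by $\theta_R=\min(\theta_P,\theta_Q)$ on $x<0$ and $\theta_R=\max(\theta_P,\theta_Q)$ on $x\ge0$.

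Interpolate the angles linearly from $P$ to $R$, and then from $R$ to $Q$. Every law on this path is lighter than $P$ or lighter than $Q$, so it lies in $\mathcal P$. Each half of the path splits into $\lceil\lambda\rceil$ steps of length at most $\eta$. Hence $\rho(P)-\rho(Q)\le2\lceil\lambda\rceil\omega(\eta)$.

(b) Put $\varphi(x)=\theta_Q(x)$ for $x<0$ and $\varphi(x)=\theta_P(x)+\eta$ for $x\ge0$. This function is nondecreasing because $\theta_Q\le\theta_P+\eta$. For $t\le\pi/2+\eta$, let $G(t)=\min\{x\in\mathcal X:\varphi(x)\ge t\}$.

Let $Y$ have density $q(t)=\sin2t$ on $[0,\pi/2]$. Let $Q'$ be the law of $G(Y)$ and $P'$ the law of $G(Y+\eta)$. Then
$$\theta_{Q'}=\min(\varphi,\pi/2),\qquad\theta_{P'}=(\varphi-\eta)_+ .$$

Thus $\theta_{P'}=\theta_P$ on $x\ge0$ and $\theta_{P'}\le\theta_P$ on $x<0$. So $P'$ is lighter than $P$, and $P'\succeq P$. Likewise $\theta_{Q'}=\theta_Q$ on $x<0$ and $\theta_{Q'}\ge\theta_Q$ on $x\ge0$. So $Q'$ is lighter than $Q$, and $Q\succeq Q'$.

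Applying $G$ cannot increase Hellinger distance, so
$$H(P',Q')^2\le\int\big(\sqrt{q(t)}-\sqrt{q(t-\eta)}\big)^2dt .$$
Points within $2\eta$ of $0$ or $\pi/2$ contribute $O(\eta^2)$. Elsewhere, $|(\sqrt q)'(t)|^2\lesssim1/\min(t,\pi/2-t)$, which contributes $O(\eta^2\log(1/\eta))$. ∎

**Proof of Theorem 3.** For the quantum upper bound, apply Theorem 2 with $\eta=C/n$. With probability $2/3$ we have $\hat P\in\mathcal P$ and $d(\hat P,P)\lesssim\Lambda^3/n$. Lemma 7(a) gives the bound. If $n<C$, output the point mass at $0$ and use $d\le\pi/2$.

For the classical upper bound, form the band of Lemma 5 with $N=n^2$ and apply line 5 of Algorithm 2. With probability $2/3$, the output lies in $\mathcal P$ and is within distance $O(\sqrt\Lambda/n)$ of $P$.

For the lower bounds, let $\eta=c/(n\sqrt\Lambda)$. Choose $P,Q\in\mathcal P$ with $d(P,Q)\le\eta$ and $\rho(P)-\rho(Q)\ge\omega(\eta)/2$. Lemma 7 and monotonicity give $P',Q'\in\mathcal P$ with
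$$H(P',Q')\le\frac1{9n},\qquad\rho(P')-\rho(Q')\gtrsim\Lambda^{-1/2}\omega(1/n). \tag{10}$$
This construction works for every real $n\ge1$.

By Lemma 6, the outputs under $P'$ and $Q'$ are within total variation $1/9$, for $n$ queries and also for $n^2$ samples. So no estimator can have error below half the gap with probability $2/3$ under both laws. ∎

**Proof of Corollary 2.** Take $\mathcal P$ to be all laws. For nondecreasing $f$, the criterion $\rho_f(P)=\mathbb E_{P^{\otimes N}}f$ is monotone. If $d(\hat P,P)\le\eta\le1/2$, Lemmas 7(b) and 6 give
$$|\rho_f(\hat P)-\rho_f(P)|\lesssim\eta\sqrt{N\log(1/\eta)}$$
for all such $f$ at once. Theorem 2 makes this at most $\gamma$ with $\tilde O(\sqrt N/\gamma)$ queries. ∎

## C Omitted Proofs of Section 5

**Lemma 8.** Suppose that $w$ is nondecreasing on $(0,1]$, that $w(\lambda\eta)\le4\lambda w(\eta)$ for $1\le\lambda\le1/\eta$, and that $\sup\rho-\inf\rho\le w(1)$. Then the regret of Algorithm 3 is
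$$O\Big(T\sum_{r=0}^S(r+1)\,2^{-r}\,w(2^{r-S})\Big).$$

*Proof.* Write $w_s=w(2^{-s})$ and $\rho_i=\rho(P_i)$. Stage $s$ makes
$$n_s\lesssim\sum_{t\le s}2^t(|S-s|+s-t+1)\lesssim2^s(|S-s|+1)$$
queries. Stages use fresh registers, so we may draw the outcomes of all stages of all arms in advance.

Define $E_{i,s}=0$ if every call in stage $s$ of arm $i$ succeeds. If the first failure is at call $t$, define $E_{i,s}=2w_{t-1}$. In that case the final interval lies inside an interval of length at most $2w_{t-1}$ that contains $\rho_i$. So in both cases the index after stage $s\ge0$ satisfies
$$\rho_i-E_{i,s}\le U_i\le\rho_i+2w_s+E_{i,s}.$$
Moreover,
$$\mathbb EE_{i,s}\le\sum_{t\le s}8^{-|S-s|-(s-t)-1}\cdot2w_{t-1}\lesssim8^{-|S-s|}w_s .$$

Let $*$ be an optimal arm. When arm $i$ enters stage $s+1$, it has the largest index. Hence
$$\rho_*-\rho_i\le\sum_{t\ge0}E_{*,t}+E_{i,s}+2w_s .$$
Summing over all pulls bounds the regret by
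$$T\sum_s\mathbb EE_{*,s}+\sum_{i,s}n_{s+1}\mathbb EE_{i,s}+2Tw_S+2K\sum_{s<S}n_{s+1}w_s .$$

We have $w_s\le4\cdot2^{(S-s)_+}w_S$ and $K2^S\le T$. So the first two terms are $O(Tw_S)$. Substituting $r=S-s$ in the last term completes the proof. ∎

**Lemma 9.** Let $2\le K\le T$ and $P,Q\in\mathcal P$. If $H(P,Q)\le K/(9T)$, then
$$\mathcal R^{\rm q}(K,T)\ge T(\rho(P)-\rho(Q))/24.$$
The same bound holds for $\mathcal R^{\rm c}(K,T)$ if $H(P,Q)\le\frac19\sqrt{K/T}$.

*Proof.* We may assume that $\rho(P)>\rho(Q)$. Use the oracles of Lemma 6, and first give every arm the law $Q$. Some arm $i$ has a number of pulls $N_i$ with $\mathbb EN_i\le T/K$. For $n=\lfloor3T/(2K)\rfloor$, Markov's inequality gives $\Pr(N_i\le n)\ge1/3$.

This event can be decided with $n$ queries to arm $i$: simulate the other arms, and stop if the policy requests pull $n+1$. Now change the law of arm $i$ to $P$. By Lemma 6, the event still has probability at least $1/6$. On that event, at least $T/4$ pulls go to suboptimal arms. ∎

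**Proof of Theorem 4.** For the quantum upper bound, Theorem 2 supplies $\mathsf{Est}$ with
$$w(\eta)=\omega\big(C\eta\log^3(e^3/\eta)\big).$$
Lemma 7(a) and $d\le\pi/2$ verify the hypotheses of Lemma 8. Lemma 7(a) also gives $w(2^{r-S})\lesssim2^r\Lambda^3\omega(K/T)$. The sum in Lemma 8 is therefore $O(\Lambda^5\omega(K/T))$.

For the classical upper bound, use the band of Lemma 5 with $N=\lceil\eta^{-1}\log(1/\delta)\rceil$, followed by line 5 of Algorithm 2. This supplies
$$w(\eta)=\omega\big(C\sqrt{\eta\log(e/\eta)}\big).$$
Now $w(2^{r-S})\lesssim2^{r/2}\Lambda^{1/2}\omega(\sqrt{K/T})$, and $\sum_r(r+1)2^{-r/2}$ converges.

For the lower bounds, apply Lemma 9 to the pair in (10). Take $n=T/K$ in the quantum case and $n=\sqrt{T/K}$ in the classical case. ∎

**Proof of Theorem 5.** Put $\alpha=2v/(1+v)<1$. Corollary 1 supplies $\mathsf{Est}$ with $w(\eta)=C_vu^{1/(1+v)}\eta^\alpha$. The range of $\rho$ has length at most $2u^{1/(1+v)}$, so Lemma 8 applies. Since $\sum_r(r+1)2^{-r(1-\alpha)}$ converges, the regret is at most $C_vu^{1/(1+v)}T(K/T)^\alpha$.

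For the lower bound, let $s=(K/(20T))^2$. Let $Q$ be the point mass at $0$. Let $P$ put mass $s$ at $(u/s)^{1/(1+v)}$ and the rest at $0$. Both laws lie in $\mathcal P$, and $H(P,Q)\le\sqrt{2s}\le K/(9T)$. Their means differ by $u^{1/(1+v)}(K/(20T))^\alpha$. Lemma 9 gives the claim. ∎
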